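# Limits of Datalog Binding Propagation for Guess-and-Check Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much of a database can be discarded when bindings are propagated into a disjunctive query with constraints. The Magic-Set rewriting of Greco, Greco, Trubitsyna and Zumpano guards the guessing rules with a *filter*, which may be produced by any Datalog rewriting strategy. Here all positive, inequality-free Datalog filters that preserve brave answers on consistent databases are compared, one database at a time.

The main result concerns the 3-coloring of undirected graphs. For every goal prescribing the colors of finitely many nodes, a least such filter exists and is given explicitly. With two bound nodes, it keeps the whole of a non-bipartite component containing both, and otherwise keeps only the two nodes. If P ≠ NP, this two-node filter is also least among the answer-preserving polynomial-time filters that are invariant under homomorphisms. Datalog filters that read the guessed colors must still color a vertex cover of such a component in every stable model satisfying the goal.

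A decidable dichotomy is also proved for all queries given by a finite aperiodic constraint template. Either no Datalog filter discards any node of any connected database with an aperiodic substructure, or one filter keeps boundedly many nodes of arbitrarily large consistent databases of this kind.

## 1 Introduction

Disjunctive Datalog programs with constraints express hard problems in the *guess-and-check* style: disjunctive rules generate candidate solutions and constraints reject the wrong ones. Bottom-up engines compute stable models in full, even when the goal mentions only a few constants.

For this reason, (Greco et al., 2004) extended the Magic-Set technique to such programs. Their rewriting derives a non-disjunctive program from the query, optimizes it with respect to the goal, and uses the result as a guard in the disjunctive rules. Such a guard is called here a *filter*. A discarded part of the database may violate a constraint, so equivalence with the source query is expected only on databases that have a stable model.

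A stated feature of that approach is that any rewriting strategy can be used to obtain the filter. Its running example asks whether a graph has a 3-coloring in which node 1 is red and node 2 is blue. The Magic-Set filter keeps the connected components of these two nodes, so it discards nothing from a connected graph. This raises the question of how much another strategy could gain.

Worst-case hardness does not settle the question. It suggests that each efficient filter is poor on some graphs, but allows each graph to be handled well by some filter. This paper excludes that possibility for positive Datalog. On *every* connected non-bipartite undirected graph, *every* such filter that is correct for the example keeps *every* node.

### *1.1 Contributions*

Throughout, Datalog means positive Datalog without built-in predicates. A filter is *sound* if it preserves the brave answer on all consistent databases. The results are as follows.

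- For guess-and-check queries given by a finite template, the nodes that all sound homomorphism-invariant filters must keep are characterized. For aperiodic templates this gives a decidable dichotomy for Datalog filters (Theorem 1). Exact cover falls on the side where nothing can be discarded, as does $q$-coloring with $q\ge3$ and at least two bound nodes.
- For 3-coloring of undirected graphs and every goal prescribing colors, a least sound Datalog filter is constructed (Theorem 2). For the example above, the Magic-Set filter can be improved by a connectivity test and an odd-cycle test, and by nothing else.
- With two bound nodes, this filter is least among all sound, homomorphism-invariant, polynomial-time filters if and only if P ≠ NP (Theorem 3).
- For 3-coloring, a lower bound is proved for *dynamic* Datalog filters, which read guessed atoms (Theorem 4). In a non-bipartite component with at least two bound nodes, each stable model satisfying the goal colors a vertex cover and all nodes on triangles.

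These bounds concern the data retained by a rewriting, not running time. Some restriction on the filters is necessary: with inequality, for instance, a coloring filter can discard the unbound nodes having fewer than three neighbors.

### *1.2 Related Work on Relevance and Local Consistency*

#### *1.2.1 Rewriting Techniques*

(Beeri & Ramakrishnan, 1991) study the optimality of Magic-Set rewriting relative to a chosen information passing strategy. (Sippu & Soisalon-Soininen, 1996) characterize the facts that it generates. (Beeri et al., 1990) bound the propagation of selections into chain programs. These works concern programs without disjunction.

(Alviano et al., 2012) introduce Dynamic Magic Sets for disjunctive programs and observe exponential gains over the static method. (Hanisch & Krötzsch, 2026) generalize static filtering and extend it to answer set programs. (Bienvenu et al., 2026) study the complexity of deciding whether a fact belongs to a minimal support of a query. No earlier work known to the author determines, on each database, the best result attainable by any Datalog filter for a hard disjunctive query.

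#### *1.2.2 Constraint Satisfaction Techniques*

The proofs use the pebble games of (Kolaitis & Vardi, 1995) and three results on promise constraint satisfaction (Atserias & Dalmau, 2022; Ciardo & Živný, 2024; Krokhin & Opršal, 2019). Those results concern decision problems. The task here is to make a *prescribed* node indispensable while keeping the database consistent.

Lemma 4 is the product argument of (Greenwell & Lovász, 1974). Lemma 6 adapts the additivity of degrees in (Krokhin & Opršal, 2019) and uses the folklore lifting of 3-colorings to integer heights. Lemma 3 uses a variant of the exponential structures of (Lovász, 1967). It is analogous to the duality between autarkies and resolution refutations (see Kullmann, 2011).

### *1.3 Plan of the Paper*

Section 2 defines queries and filters and states the results used from the literature. Section 3 proves the dichotomy. Section 4 finds the least filter for coloring queries. Section 5 treats dynamic filters, and Section 6 concludes.

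## 2 Preliminaries

### *2.1 Guess-and-Check Queries*

Fix a nonempty finite set of base predicates, each of arity at least two. All structures are finite. A *template* is a nonempty structure $B$ for these predicates, whose elements are called *colors*.

Let $a_1,\dots,a_m$, with $m\ge1$, be distinct constants, called *bound nodes*. Let $t_1,\dots,t_m$ be colors. The associated query has the goal `goal` and the rules

$$
\begin{array}{l}
\bigvee_{b\in B}\mathtt{color}(X,b)\leftarrow \mathtt{node}(X).\\
\leftarrow R(X_1,\dots,X_r),\mathtt{color}(X_1,b_1),\dots,\mathtt{color}(X_r,b_r).\qquad\text{for each }R\text{ and }(b_1,\dots,b_r)\notin R^B\\
\mathtt{goal}\leftarrow \mathtt{color}(a_1,t_1),\dots,\mathtt{color}(a_m,t_m).
\end{array}
$$

A *database* is a structure whose elements, called *nodes*, are listed in `node` and include the bound nodes. Homomorphisms between databases are required to fix the bound nodes. Products are direct products, and two nodes are adjacent if they occur in a common fact.

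The stable models over $D$ correspond to the homomorphisms $D\to B$. The database is *consistent* if there is one. It is *accepted* if there is one sending each $a_i$ to $t_i$, that is, if the goal is bravely true. A database that maps to an accepted database is itself accepted.

### *2.2 Filters*

*Definition 1*

A *filter* $F$ assigns to each database $D$ a set $F(D)$ of its nodes. The rewritten query has the additional atom $\mathtt{keep}(X)$ in the body of the disjunctive rule, where `keep` denotes $F(D)$. The filter is

- *sound* if the source and rewritten queries have the same brave answer on every consistent database;
- *invariant* if $h(F(O))\subseteq F(D)$ for every homomorphism $h:O\to D$;
- a *Datalog filter* if `keep` is defined from the database by a Datalog program with new derived predicates. The program may mention the bound nodes, as well as constants that are never used as nodes. □

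The rewritten query is true exactly when $F(D)$ contains the bound nodes and induces an accepted database. Requiring cautious answers to be preserved as well would only shrink the class of filters, so the lower bounds would remain valid.

*Example 1*

The program `Coloring` of (Greco et al., 2004) has as its template the triangle $K_3$, with base predicate `edge`. Their goal `2col(1,2)` prescribes red for node 1 and blue for node 2. Their guard is the conjunction of three atoms $\mathtt{COLOR}(X,b)$, which holds exactly when $X$ is connected to 1 or 2.

This is a sound Datalog filter. Replacing the Magic-Set step by any other Datalog-to-Datalog rewriting again gives a Datalog filter. □

### *2.3 Local Consistency*

A *partial homomorphism* from $X$ to $Y$ is a partial map that preserves all facts within its domain. A *$k$-strategy over* a partial map $f$ is a family $\Sigma$ of partial homomorphisms such that:

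1. $f\in\Sigma$, and each member extends $f$ by at most $k$ nodes;
2. each restriction of a member that still extends $f$ is a member;
3. each member extending $f$ by fewer than $k$ nodes extends, within $\Sigma$, to any given node.

A strategy over the empty map is simply called a $k$-strategy, and $X\le_kY$ means that one exists. The first lemma is a form of the argument of (Kolaitis & Vardi, 1995).

*Lemma 1*

*Consider a Datalog program with at most $k$ variables per rule. Let $f$ be a partial map from $X$ to $Y$ that fixes all bound nodes, and suppose there is a $k$-strategy over $f$. If $x\in\operatorname{dom}f$ and $\mathtt{keep}(x)$ is derived from $X$, then $\mathtt{keep}(f(x))$ is derived from $Y$.*

**Proof.** We show by induction that if an atom $A$ is derived from $X$ and $\theta\in\Sigma$ is defined on its nodes, then $\theta(A)$ is derived from $Y$. This is immediate for facts. For a ground rule with head $A$, restrict $\theta$ to $\operatorname{dom}f$ and the nodes of $A$. Extend it to all nodes of the rule, of which at most $k$ lie outside $\operatorname{dom}f$. Then apply the induction hypothesis to the body. □

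In particular, Datalog filters are invariant. The lemma also holds when `color` facts are part of the structures.

*Lemma 2*

*Let $X$ be the union of structures $X_0$ and $Z$ sharing a single node $z$, and let $h:X_0\to Y$ be a homomorphism. Let $\eta$ belong to a $(k+2)$-strategy from $Z$ to $Y$, with $|\operatorname{dom}\eta|\le2$ and $\eta(z)=h(z)$. Then there is a $k$-strategy from $X$ to $Y$ over $h\cup\eta$.*

**Proof.** Take the maps $h\cup\theta$, where $\theta$ belongs to the given strategy and extends $\eta$ by at most $k$ nodes. They are partial homomorphisms, because each fact of $X$ lies in $X_0$ or in $Z$. Conditions 1–3 are inherited. □

A *loop* is an element whose constant tuple belongs to every relation.

Given a structure $A$, form the relation consisting of all concatenations of one tuple from each relation of $A$. The structure is *aperiodic* if some $\tau\ge1$ has the following property. For all elements $a,b$ and all pairs of distinct positions $(i_1,j_1),\dots,(i_\tau,j_\tau)$, there are elements $a=e_0,\dots,e_\tau=b$ such that, for each $\ell$, some concatenated tuple has $e_{\ell-1}$ in position $i_\ell$ and $e_\ell$ in position $j_\ell$.

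An aperiodic structure is connected, and each of its elements occurs in each position of each relation. Connected non-bipartite undirected graphs are aperiodic.

The following known results are used.

*Fact 1* (Ciardo & Živný, 2024, Theorem 1)

If $A$ is aperiodic and $L$ has no loop, then for every $k$ there is a connected $Z$ with $Z\le_kA$ and $Z\not\to L$. □

The cited theorem assumes $A\to L$; otherwise take $Z=A$. Connectedness follows by passing to a component. If $A$ is an undirected loopless graph, $Z$ can be taken to be one too, by symmetrizing its edges.

*Fact 2* (Atserias & Dalmau, 2022)

Suppose that, for some $k$, every $I$ with $I\le_kA$ maps to $T$. Then for all sufficiently large $N$ there is a homomorphism $f:A^N\to T$ satisfying, for all $x,y$,

$$f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y).\tag{1}$$

□

*Fact 3* (Krokhin & Opršal, 2019, Theorem 3.1)

For every odd cycle $C$, it is NP-hard to distinguish graphs that map to $C$ from graphs that are not 3-colorable. □

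*Fact 4* (Feder & Vardi, 1998; Dalmau & Pearson, 1999)

If the relations of $S$ are closed under a semilattice operation, then a Datalog program recognizes exactly the structures that do not map to $S$. □

## 3 Binding Propagation for Guess-and-Check Queries

The first step is to identify the nodes that no sound invariant filter can discard.

*Definition 2*

A node $v$ of $D$ is *essential* if it is bound, or if there are a database $O$, an unbound node $o$ of $O$, and a homomorphism $O\to D$ sending $o$ to $v$, such that:

- $O$ is consistent and not accepted;
- $O-o$ is accepted.

The set of essential nodes is denoted by $Ess(D)$. □

*Proposition 1*

*The filter $Ess$ is invariant, and every filter containing it is sound. Every sound invariant filter contains it.*

**Proof.** Invariance follows by composing homomorphisms.

Let $F$ contain $Ess$. If $D$ is accepted, so is the database induced by $F(D)$. If $D$ is consistent and not accepted, take a minimal induced subdatabase that is not accepted. All its nodes are essential in $D$, so the database induced by $F(D)$ is not accepted.

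Now let $F$ be sound and invariant. The database consisting of the isolated bound nodes is accepted and maps to every database. Hence $F$ always keeps the bound nodes. For $O$ and $o$ as in Definition 2, soundness then forces $o\in F(O)$. Invariance gives $v\in F(D)$. □

Definition 2 ranges over infinitely many databases $O$. It can nevertheless be tested against one finite structure. Let $B^*$ be obtained from $B$ by adding an element $*$ and putting every tuple containing $*$ into every relation.

*Definition 3*

The structure $E$ has as its elements the *plain* functions $B^m\times B\times B\to B$ and the *starred* functions $B^m\times B\times B^*\to B$. A tuple $(\varphi_1,\dots,\varphi_r)$ belongs to $R^E$ if

$$(\varphi_1(s,x_1,y_1),\dots,\varphi_r(s,x_r,y_r))\in R^B$$

for all $s\in B^m$, $x\in R^B$ and $y\in R^{B^*}$ for which this expression is defined. The set $P_i$ consists of the elements $\varphi$ with $\varphi(s,s_i,t_i)=t_i$ for all $s$. □

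Intuitively, these functions combine a total coloring that ignores the goal with a partial coloring that satisfies it.

*Lemma 3*

*An unbound node $v$ is not essential in $D$ if and only if there is a homomorphism $d\mapsto\varphi_d$ from $D$ to $E$ such that $\varphi_v$ is starred and $\varphi_{a_i}\in P_i$ for all $i$.*

**Proof.** Suppose such a homomorphism exists, and that $O$, $o$ and $h:O\to D$ witness that $v$ is essential. Take a homomorphism $p:O\to B$ and an accepting homomorphism $q:O-o\to B$. Setting $q(o)=*$ gives a homomorphism $O\to B^*$. With $s=(p(a_1),\dots,p(a_m))$, the map

$$z\mapsto\varphi_{h(z)}(s,p(z),q(z))$$

is a homomorphism $O\to B$ sending each $a_i$ to $t_i$. This contradicts the choice of $O$.

Conversely, suppose $v$ is not essential, and fix $s\in B^m$. Let $T_s$ be the substructure of $D\times B\times B^*$ induced by the triples $(d,x,y)$ with $y\ne*$ or $d=v$. Regard $(a_i,s_i,t_i)$ as its bound node $a_i$.

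Without the nodes $(v,x,*)$, this database is accepted through the third projection. Add those nodes one at a time. Each intermediate database is consistent through the second projection. It maps to $D$ through the first projection, which sends the newly added node to $v$. Since $v$ is not essential, acceptance survives each addition.

Thus $T_s$ has an accepting homomorphism $g_s$. The functions $\varphi_d(s,x,y)=g_s(d,x,y)$ have the required properties. □

*Definition 4*

The query is *tight* if no connected component of $E$ contains a loop, a starred element, and an element of each $P_i$. □

Since $E$ is finite and computable from the query, tightness is decidable.

*Theorem 1*

*Let the template $B$ be aperiodic.*

1. *If the query is tight, then every sound Datalog filter keeps every node of every connected database that has an aperiodic substructure.*
2. *Otherwise, there are a sound Datalog filter $F$ and a constant $n_0$ such that $|F(D)|\le n_0$ for arbitrarily large consistent, connected databases $D$ that have an aperiodic substructure.*

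**Proof.** *(1)* Let $F$ be sound, with at most $k$ variables per rule. Let $D$ be connected, with an aperiodic substructure $A$, and suppose $v\notin F(D)$. By Proposition 1, $v$ is unbound.

Let $L$ be obtained from $E$ by deleting the elements that are loops. Fact 1 gives a connected $Z$ with $Z\le_{k+2}A$ and $Z\not\to L$. Choose a one-node map $z\mapsto w$ in the strategy. Form $D'$ from disjoint copies of $D$ and $Z$ by identifying $z$ with $w$.

Lemma 2 gives a $k$-strategy from $D'$ to $D$ over the identity of $D$. Hence $v\notin F(D')$ by Lemma 1, and $v$ is not essential in $D'$. Consider the homomorphism $D'\to E$ provided by Lemma 3. Its image is connected and contains a starred element and an element of each $P_i$. It also contains a loop, because $Z\not\to L$. This contradicts tightness.

*(2)* Take a component of $E$ containing a loop $\lambda$, a starred element $\varphi^0$, and elements $\varphi^i\in P_i$. Build a database $S$ with a root, which is a loop, and $m+1$ legs sharing only the root.

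Leg $i$ copies a walk in $E$ from $\lambda$ to $\varphi^i$. The walk may be assumed to have positive length, since $\lambda$ is a loop. The leg consists of facts $e_1,\dots,e_\ell$ and linking nodes $u_0,\dots,u_\ell$, where $u_0$ is the root. The fact $e_j$ has pairwise distinct arguments, among them $u_{j-1}$ and $u_j$, and its other arguments occur nowhere else. Name the end of leg 0 as $v$, and the end of leg $i\ge1$ as $a_i$. By construction and Lemma 3, $v\notin Ess(S)$.

Order each leg linearly, placing the other arguments of $e_j$ between $u_{j-1}$ and $u_j$. The root is least, and non-root nodes of different legs are incomparable. Consider the componentwise meet of two facts with the same predicate. It is the earlier fact if both lie on one leg, and the loop at the root otherwise. So this semilattice operation preserves the relations of $S$, as well as all singleton unary relations.

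Define $F(X)$ to consist of the bound nodes and those $x$ for which no homomorphism $X\to S$ sends $x$ to $v$. This is a Datalog filter: apply Fact 4 to $S$ expanded by $\{a_1\},\dots,\{a_m\},\{v\}$, and carry $x$ as an additional argument of every derived predicate. Since $Ess$ is invariant and $v\notin Ess(S)$, the filter contains $Ess$. It is therefore sound.

Finally, form $D_n$ from $S$ as follows. Replace the root and its loop facts by a copy of $B$, attaching all legs to one element. Replace $v$ by $n$ copies, duplicating the fact that contains it.

The database $D_n$ is connected and contains the aperiodic structure $B$. It is consistent: the identity on $B$ extends along the legs, because each color occurs in each position of each relation. It maps to $S$ with all $n$ copies going to $v$, so $F$ discards them. The number of other nodes does not depend on $n$. □

In important cases, tightness can be checked without constructing $E$.

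*Corollary 1*

*The query is tight in each of the following cases.*

1. *$B$ is a connected, non-bipartite, undirected loopless graph whose endomorphisms are all automorphisms, and $m\ge2$. This includes $q$-coloring for every $q\ge3$.*
2. *$B$ has domain $\{0,1\}$ and the single relation $\{(1,0,0),(0,1,0),(0,0,1)\}$, which expresses exact cover constraints.*

**Proof.** In both cases the relation $R^B$ is symmetric and every endomorphism is an automorphism. Moreover:

> (†) If maps $f_1,\dots,f_r:B\to B$, applied componentwise, send $R^B$ into $R^B$, and one of them is an automorphism $\sigma$, then all equal $\sigma$.

In case 1, if $f_1=\sigma$, then every neighbor of $\sigma(x)$ is a neighbor of $f_2(x)$. If these two nodes were distinct, folding the first onto the second would give a non-injective endomorphism. In case 2, the only endomorphism is the identity. If $f_1$ is the identity, the tuple $(1,0,0)$ forces $f_2(0)=f_3(0)=0$. The other tuples then force $f_2(1)=f_3(1)=1$.

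Choose $s\in B^m$ that no automorphism sends to $(t_1,\dots,t_m)$. In case 1, take $s_1=s_2$ exactly when $t_1\ne t_2$. In case 2, take $s_1\ne t_1$.

Suppose a component of $E$ violates Definition 4. At its loop, the map $x\mapsto\varphi(s,x,x)$ is an endomorphism, hence an automorphism $\sigma$. By (†), this map equals $\sigma$ for every $\varphi$ in the component.

Take a tuple $(\varphi_1,\dots,\varphi_r)$ of the component with $\varphi_1$ starred. Using $y=(*,x_2,\dots,x_r)$ in Definition 3, property (†) gives $\varphi_1(s,\cdot,*)=\sigma$. Using $y=(*,b,\dots,b)$, it then gives $\varphi_2(s,\cdot,b)=\sigma$ for all $b\in B$.

This last property passes from one entry of a tuple of $E$ to any other entry: fix $y\in R^B$ with $b$ in the desired position and apply (†). It therefore holds throughout the component. For an element $\varphi\in P_i$ of the component, we obtain $t_i=\varphi(s,s_i,t_i)=\sigma(s_i)$. As this holds for all $i$, it contradicts the choice of $s$. □

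*Example 2*

Let $B$ be the ternary not-all-equal relation on $\{0,1\}$, which is aperiodic. The starred function $\lambda(s,x,y)=x$ is a loop of $E$. It forms a tuple with the constant functions 0 and 1, and the constant $t_i$ belongs to $P_i$. Hence every goal over this template falls under case 2 of Theorem 1. □

## 4 Binding Propagation in Coloring Programs

This section determines the limit on all graphs for the program of Example 1, with an arbitrary goal. Colors are identified with the integers modulo 3.

From now on, databases are *graphs*: the relation `edge` is symmetric and irreflexive. Soundness, invariance and essential nodes refer to this class. Proposition 1 and Lemma 3 remain valid with the same proofs.

*Definition 5*

A set $J$ of bound nodes *has heights* in a graph if there are integers $\alpha_i\equiv t_i\pmod3$, for $a_i\in J$, with the following property. Whenever a walk of length $\ell\ge2$ joins $a_i,a_j\in J$, possibly with $i=j$,

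$$|\alpha_i-\alpha_j|\le\ell\qquad\text{and}\qquad\alpha_i-\alpha_j\equiv\ell\pmod2.$$

A component is *flat* if it contains at most one bound node, or if its set of bound nodes has heights. The filter $Best$ keeps the bound nodes and all nodes of the components that are not flat. □

*Example 3*

Let $m=2$, and consider a component containing both bound nodes. If it is not bipartite, an odd closed walk excludes heights. If it is bipartite, heights exist, because each of the sets $\{-2,0,2\}$ and $\{-1,1,3\}$ represents all residues modulo 3. So for `2col(1,2)` the filter $Best$ is:

```
keep(1).   keep(2).   even(1).
odd(Y)  ← even(X), edge(X,Y).
even(Y) ← odd(X),  edge(X,Y).
keep(X) ← even(X), even(2), odd(2).
```

With three bound nodes, bipartite components can matter. Let three alternate nodes of a hexagon be bound to three different colors. The hexagon is accepted, but heights would be three integers with all pairwise differences $\pm2$. Thus no component containing it is flat. □

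It is convenient to remove edges between bound nodes. For a component $H$ with at least one edge, construct $H^\circ$ as follows. First replace every bound node $a_i$ of $H$ by an unbound node $a_i'$. Then add back each $a_i$, joining it to the neighbors that $a_i'$ has in this renamed copy.

The graph $H^\circ$ is connected and maps onto $H$. Its bound nodes are pairwise non-adjacent. For each $\ell\ge2$, the same pairs of bound nodes are joined by walks of length $\ell$ in $H$ and in $H^\circ$.

*Proposition 2*

*$Best$ is a sound Datalog filter.*

**Proof.** If $G$ is accepted, so is the graph induced by $Best(G)$. Conversely, suppose $G$ is 3-colorable and that induced graph is accepted. Each component must be colored in agreement with the goal. Components that are not flat already have such a coloring. For a component with at most one bound node, permute the colors of any coloring.

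Let $H$ be a remaining component, with heights $\alpha_i$. On $H^\circ$ define

$$\alpha(w)=\min_{a_i\in H}\bigl(\alpha_i+\operatorname{dist}_{H^\circ}(a_i,w)\bigr).$$

The inequalities of Definition 5 give $\alpha(a_i)=\alpha_i$. Values at adjacent nodes differ by at most one. Equal values at adjacent nodes would give a walk between bound nodes with the wrong parity, and its length would be at least two because bound nodes are not adjacent in $H^\circ$. So values at adjacent nodes differ by exactly one.

Consequently, $\alpha\bmod3$ properly colors every edge of $H$ with at most one bound endpoint. Edges with two bound endpoints are properly colored because the graph induced by $Best(G)$ is accepted. This proves soundness.

For definability, note that heights can be chosen in $\{0,\dots,6m-1\}$. Whenever two consecutive values in sorted order differ by more than 6, subtract 6 from all values above the gap. At the end, shift all values by a multiple of 6. These operations preserve residues modulo 6 and do not increase absolute differences.

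There are thus finitely many candidate heights for each $J$. A candidate is violated by a walk of one of finitely many lengths, or by a walk of length at least two with the wrong parity. Both conditions are expressible in Datalog. Finally, a node lies in a component that is not flat exactly when it is connected to all members of some $J$, with $|J|\ge2$, for which every candidate is violated. □

### *4.1 Query Optimality Results*

The lower bound rests on three lemmas.

*Lemma 4* (Greenwell & Lovász, 1974)

*Let $H$ be connected, let $g$ be a 3-coloring of $H\times K_3$, and write $g_d=g(d,\cdot)$. Either all $g_d$ are the same permutation, or $H$ has a 3-coloring $\rho$ such that $\rho(d)$ is not a value of $g_{d'}$ whenever $d$ and $d'$ are adjacent.*

**Proof.** Suppose $g_d$ is a permutation and $d'$ is adjacent to $d$. Then $g_{d'}(y)$ differs from $g_d(y')$ for both $y'\ne y$, so $g_{d'}=g_d$. Connectedness gives the first alternative.

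Otherwise, each $g_d$ takes some value $\rho(d)$ twice. For $d'$ adjacent to $d$, each node $(d',y)$ is adjacent to one of these two occurrences. So $g_{d'}$ omits $\rho(d)$, and in particular $\rho(d')\ne\rho(d)$. □

Call a component *blocked* if it has no 3-coloring that gives its bound nodes their prescribed colors.

*Lemma 5*

*Let $H$ be a blocked component of a graph $X$, with pairwise non-adjacent bound nodes. If $H$ is 3-colorable or contains at least two bound nodes, then every node of $H$ is essential in $X$.*

**Proof.** In the graphs constructed below, bound nodes outside $H$ are included as isolated nodes.

First suppose $H$ is 3-colorable, and let $v\in H$. Form $O$ from $H\times K_3$, with $(a_i,t_i)$ as $a_i$, by adding a node $o$ adjacent to all $(w,y)$ such that $w$ is adjacent to $v$. The first projection, together with $o\mapsto v$, is a homomorphism $O\to X$. Since $H$ is 3-colorable, so is $O$. The second projection shows that $O-o$ is accepted.

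Suppose a coloring $g$ accepts $O$. Since $H$ is blocked, it has an edge, so $v$ has a neighbor $w$. The map $g_w$ omits $g(o)$, and hence the second alternative of Lemma 4 holds. Change $\rho$ by giving each $a_i$ the color $t_i=g_{a_i}(t_i)$. Each neighbor $d$ of $a_i$ is unbound and satisfies $\rho(d)\ne t_i$, so the coloring remains proper. This contradicts the assumption that $H$ is blocked. Thus $v$ is essential.

Now suppose $H$ is not 3-colorable and contains, say, $a_1$ and $a_2$. Choose colors $s_i$ with $s_1=s_2$ exactly when $t_1\ne t_2$. The graph $H\times K_3$, with $(a_i,s_i)$ as $a_i$, is connected and 3-colorable, and its bound nodes are non-adjacent. By Lemma 4, each of its colorings is a permutation of the second projection, so it is blocked. All its nodes are essential by the first case. Projecting onto $H$ completes the proof. □

*Lemma 6*

*Let $H$ be connected and bipartite, with fewer than $N$ nodes. Let $f:H^N\to K_3$ be a homomorphism satisfying (1), with $f(a_i,\dots,a_i)=t_i$ for each bound node of $H$. Then these bound nodes have heights.*

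**Proof.** Put $c(w)=f(w,\dots,w)$. For each oriented edge $(w,w')$, let $\varepsilon(w,w')\in\{-1,1\}$ be congruent to $c(w')-c(w)$ modulo 3. We show that the sum $\Delta$ of $\varepsilon$ around any cycle $w_0,\dots,w_{2n}=w_0$ is zero.

On the grid $\{0,\dots,n\}^N$, define

$$\psi(r)=f(w_{2r_1},\dots,w_{2r_N}).$$

Consider the unit cube with lowest corner $r$. The nodes of $H^N$ corresponding to its corners have the common neighbor $(w_{2r_1+1},\dots,w_{2r_N+1})$. Hence $\psi$ takes at most two values on each unit cube.

For $r,r'$ in a common unit cube, let $\delta(r,r')\in\{-2,0,2\}$ be congruent to $\psi(r')-\psi(r)$ modulo 3. This function is antisymmetric, and among any three corners of a cube two have the same value of $\psi$. Therefore, within a cube,

$$\delta(r,r'')=\delta(r,r')+\delta(r',r'').\tag{2}$$

The sum of $\delta$ along the diagonal of the grid is $\Delta$. By (2), this sum does not change when a diagonal step is replaced by $N$ unit steps. Nor does it change when consecutive unit steps in different directions are exchanged. So $\Delta$ is also the sum along the path that raises the first coordinate from 0 to $n$, then the second, and so on.

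While one coordinate is being raised, all other arguments of $f$ equal $w_0=w_{2n}$. By (1), the $N$ stages contribute equal amounts, so $N$ divides $\Delta$. Since $|\Delta|\le2n<N$, it follows that $\Delta=0$.

There is therefore an integer function $\alpha$ on $H$ with $\alpha(w')-\alpha(w)=\varepsilon(w,w')$ on all edges. After adding a constant, $\alpha\equiv c\pmod3$. The values $\alpha(a_i)$ are heights. □

*Theorem 2*

*For every goal over `Coloring`, $Best$ is the least sound Datalog filter. That is, $Best(G)\subseteq F(G)$ for every sound Datalog filter $F$ and every undirected graph $G$.*

**Proof.** Let $k\ge3$ bound the number of variables in the rules of $F$. Bound nodes are kept by Proposition 1. Let $H$ be a component of $G$ that is not flat, and let $X_0$ consist of $H^\circ$ and the remaining bound nodes, isolated. Since $H^\circ$ maps onto $H$, it suffices to prove that $F(X_0)$ contains all nodes of $H^\circ$.

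We construct a graph $X\supseteq X_0$ with two properties:

- there is a $k$-strategy from $X$ to $X_0$ over the identity of $X_0$;
- the component of $X$ containing $H^\circ$ satisfies the hypotheses of Lemma 5.

Lemma 5 and Proposition 1 then put all nodes of $H^\circ$ in $F(X)$, and Lemma 1 puts them in $F(X_0)$.

*Case 1: $H$ is not bipartite.* Fact 1 gives a connected graph $Z$ that is not 3-colorable, with $Z\le_{k+2}H^\circ$. Choose a one-node map $z\mapsto w$ in the strategy, and attach $Z$ to $X_0$ by identifying $z$ with $w$. Lemma 2 gives the first property. The enlarged component is not 3-colorable, and its bound nodes, of which there are at least two, remain non-adjacent. This gives the second.

*Case 2: $H$ is bipartite.* For the bound nodes $a_i$ of $H$, expand $H^\circ$ by unary relations $U_i=\{a_i\}$ to a structure $A$. Expand $K_3$ by $U_i=\{t_i\}$ to a structure $T$. The bound nodes of $H^\circ$ have no heights. By Lemma 6 and Fact 2, there is an $I$ with $I\le_{k+1}A$ and $I\not\to T$. Its edge relation may be assumed symmetric.

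Call a node of $I$ *marked* if it belongs to some $U_i$. Members of the strategy send $U_i$ to $a_i$. Hence the sets $U_i$ are disjoint in $I$, and no two marked nodes are adjacent. Also, no node of $I$ is adjacent to itself. Form $X$ from disjoint copies of $X_0$ and $I$ by merging the nodes of each $U_i$ into $a_i$. Bound nodes remain non-adjacent.

Consider the maps $\mathrm{id}_{X_0}\cup\theta$, where $\theta$ belongs to the strategy and its domain consists of at most $k$ unmarked nodes. An edge between $z\in\operatorname{dom}\theta$ and $a_i$ comes from an edge between $z$ and some $z'\in U_i$. The map $\theta$ extends to $z'$, necessarily with value $a_i$, so this edge is preserved. These maps therefore form the required $k$-strategy.

Odd cycles are detected by a Datalog program with three variables per rule. Since $X_0$ is bipartite, Lemma 1 shows that $X$ is bipartite, and hence 3-colorable. The component containing $H^\circ$ is blocked. Otherwise, its coloring and arbitrary colorings of the other components would give a homomorphism $I\to T$. This proves the second property. □

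Thus, on a connected non-bipartite graph, every rewriting of `2col(1,2)` by a sound Datalog filter has exactly as many stable models as the source program. The next result shows that a more powerful language does not help, provided the filter remains invariant.

*Theorem 3*

*For a goal over `Coloring` with two bound nodes, $Best$ is the least sound invariant filter computable in polynomial time if and only if* P ≠ NP.

**Proof.** Suppose such a filter $F$ omits a node $v\in Best(G)$. Then $v$ is unbound and, by Example 3, lies in a non-bipartite component $H$ containing both bound nodes. By invariance, $v\notin F(H^\circ)$. Fix an odd cycle $C$ of $H^\circ$ and a node $w$ on it.

Given a connected graph $Z$, form $X_Z$ by identifying any node of $Z$ with $w$.

- If $Z\to C$, rotating $C$ gives a homomorphism $X_Z\to H^\circ$ that fixes $H^\circ$. Hence $v\notin F(X_Z)$.
- If $Z$ is not 3-colorable, Lemma 5 and Proposition 1 give $v\in F(X_Z)$.

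Applying this test to each component of an input graph solves the problem of Fact 3 in polynomial time. So P = NP.

Conversely, if P = NP, then Lemma 3 makes $Ess$ computable in polynomial time. Take a triangle with both bound nodes attached as leaves to one corner. This graph is accepted, as is every graph mapping to it, so $Ess$ keeps only the bound nodes. The filter $Best$ keeps all five nodes. □

## 5 Dynamic Binding Propagation

The idea behind Dynamic Magic Sets (Alviano et al., 2012) is that guards may depend on guessed atoms. Accordingly, a *dynamic filter* for `Coloring` is a Datalog program defining `keep` whose rule bodies may also use `color`. The rewritten query and soundness are defined as before.

For a partial assignment $c$ of colors, let $F(G,c)$ be the set of nodes for which `keep` is derived from $G$ and the `color` facts of $c$. Call $c$ *closed* if $F(G,c)\subseteq\operatorname{dom}c$. Call it *good* if it is closed, is proper on its domain, and sends each $a_i$ to $t_i$.

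*Lemma 7*

*Let $F$ be a sound dynamic filter. The `color` atoms of any stable model containing `goal` form a good assignment. Conversely, if $G$ has a good assignment, the rewritten query is bravely true on $G$.*

**Proof.** The stable models are the minimal models of the rules that satisfy the constraints. All bodies are positive, and `color` occurs in only one head. So a minimal model gives each node at most one color. Its assignment is closed, and the first claim follows.

A good assignment $c$, together with the atoms derived from it, is a model. It contains a minimal model, whose assignment $c'\subseteq c$ is closed and proper. It remains to show that $c'$ colors all bound nodes.

Let $G_0$ be the edgeless graph on the bound nodes, and let $c''$ be the restriction of $c'$ to it. By monotonicity, $c''$ is closed in $G_0$. By soundness, there is a stable model over $G_0$ containing all atoms $\mathtt{color}(a_i,t_i)$. It contains the model generated by $c''$, and equals it by minimality. Hence $c''$ colors all bound nodes. □

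*Theorem 4*

*Let $F$ be a sound dynamic filter for a goal over `Coloring`. Let $H$ be a non-bipartite component of an undirected graph $G$, containing at least two bound nodes. In every stable model of the rewritten program that contains `goal`, no walk of length three in $H$ has both ends uncolored. In particular, the colored nodes cover all edges of $H$ and include every node of $H$ on a triangle.*

**Proof.** Let $c$ be the good assignment of such a model. Suppose $u,p,q,u'$ is a walk in $H$ with $u$ and $u'$ uncolored. Let $k$ bound the number of variables per rule.

Choose an odd $\ell\ge3$ such that any two nodes of $H$, equal or not, are joined by a walk of length $\ell$. Fact 1 gives a connected graph $Z$ that is not 3-colorable, with $Z\le_{k+2}C_\ell$, where $C_\ell$ is the cycle of length $\ell$. Any node of $C_\ell$ can be sent to any node of $H$ by a homomorphism. Composing with it gives:

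> (‡) For all $z\in Z$ and $w\in H$, some $(k+2)$-strategy from $Z$ to $H$ contains $z\mapsto w$.

Form $X_0$ by attaching to $G$ a new path $p=x_0,x_1,\dots,x_\ell$. Form $X$ by identifying $x_\ell$ with a node of a disjoint copy of $Z$. All new nodes are left uncolored.

We claim that $c$ is closed in $X$. Let $x$ be an uncolored node. We choose $h:X_0\to G$, equal to the identity on $G$, and $\eta$ as in Lemma 2, so that $h\cup\eta$ sends $x$ to an uncolored node.

- If $x\in G$, or $x=x_j$ with $j$ odd, send $x_1,x_2,\dots$ alternately to $u$ and $p$. Obtain $\eta=\{x_\ell\mapsto h(x_\ell)\}$ from (‡).
- If $x=x_j$ with $j\ge2$ even, send $x_1,x_2,\dots$ alternately to $q$ and $u'$. Obtain $\eta$ in the same way.
- If $x\notin X_0$, take a strategy containing $x\mapsto u$, and extend this map to a member $\eta$ defined also on $x_\ell$. Let $h$ send the path along a walk of length $\ell$ from $p$ to $\eta(x_\ell)$.

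All `color` facts lie in $G$ and are preserved. By Lemmas 1 and 2, $x\in F(X,c)$ would put an uncolored node in $F(G,c)$. This is impossible, which proves the claim.

Suppose $a_1,a_2\in H$, and choose colors $s_i$ with $s_1=s_2$ exactly when $t_1\ne t_2$. Consider $X\times K_3$, with $(a_i,s_i)$ as $a_i$. This graph is 3-colorable. The component of $X$ containing $H$ is not 3-colorable, so Lemma 4 shows that $X\times K_3$ is not accepted.

Now give $(d,y)$ the color $c(d)$ whenever this is defined. The assignment is proper and satisfies the goal. It is also closed, because the projection to $X$ preserves bound nodes, edges and colors. By Lemma 7, the rewritten query is true on $X\times K_3$, contradicting soundness.

Finally, an edge with two uncolored ends, or a triangle with an uncolored corner, would give a forbidden walk. □

The following example shows that the conclusion cannot be strengthened to all nodes of the component.

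*Example 4*

Consider this dynamic filter for `2col(1,2)`:

```
keep(1).   keep(2).
keep(Y) ← color(X,red),    edge(X,Y).
keep(Y) ← color(X,blue),   edge(X,Y).
keep(Z) ← color(X,yellow), edge(X,Y), edge(Y,Z).
```

It is sound. An accepting coloring generates a model, and any minimal submodel still colors nodes 1 and 2. Conversely, take a good assignment on a 3-colorable graph. If an uncolored node has a colored neighbor, then all its neighbors are colored yellow, so it can be colored red. The remaining uncolored nodes form entire components, which are 3-colorable.

Now take a triangle on $1,2,y$, with $n\ge2$ leaves attached to $y$. There is a stable model that contains the goal and colors only the triangle. This is a smallest vertex cover containing the bound nodes. The uncolored leaves are joined by walks of every positive length other than one and three, so no further length can be excluded in Theorem 4. By Theorem 2, every sound Datalog filter that does not read colors keeps all $n+3$ nodes. □

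## 6 Conclusions

In this paper the freedom to choose a rewriting strategy in the framework of (Greco et al., 2004) has been measured exactly for its coloring program on undirected graphs. For every goal prescribing colors there is a least sound Datalog filter. For the original two-node goal, it improves on the Magic-Set filter only when the bound nodes are disconnected or their common component is bipartite. In every other case no Datalog filter removes a single further node, and neither does any invariant polynomial-time filter unless P = NP. Dynamic Datalog filters can do better, but must still color a vertex cover of that component.

For general aperiodic templates, a decidable condition tells whether Datalog filters can discard anything from connected databases with an aperiodic substructure. Two questions are left open: which other templates admit a least Datalog filter on all databases, and what bounds hold for filters that are not invariant.
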